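# Sharp bandwidth thresholds for a test of shifts between two regression curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how far the bandwidth conditions and detection rates can be improved for the test of Dette, Dhar and Wu (2019) for a shift between two convex regression curves. We consider two samples of size $n$, errors admitting a Gaussian approximation, a smooth regression kernel, a regression bandwidth of order $n^{-\beta}$ and a rearrangement bandwidth of order $n^{-\gamma}$, where $\beta<\gamma<1/2$. For smooth, strongly convex curves, a common bandwidth and sufficiently accurate nuisance estimates, we find the limiting power of the bootstrap test for all $\beta<1/5$. In this range the test has asymptotically exact level if and only if $\beta<2/11$. Small values of $\beta$ improve the known rate for local alternatives from $n^{-1/8}$ to almost $n^{-1/2}$. For $2/11<\beta<1/5$ the level tends to zero, and we give the exact constant of the detection boundary. For $1/5\le\beta<1/3$ the power tends to zero against every fixed smooth, strongly convex alternative, even with data-driven bandwidths, provided the integration window and the variance estimates do not degenerate. This last range contains the order $n^{-1/5}$ targeted by the recommended cross-validation rule.

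## 1 Introduction

When the same response is recorded in two groups, the two mean curves may share one shape and differ only in position. More formally, let
$$Y_{i,s}=m_s(i/n)+e_{i,s},\qquad i=1,\dots,n,\quad s=1,2,\tag{1.1}$$
and consider the hypothesis
$$H_0:\ m_1(x)=m_2(x+c)+d\ \text{ on }(0,1-c),\ \text{ for some }c\in(0,1),\ d\in\mathbb R.\tag{1.2}$$
Problems of this kind have a long history [see Härdle and Marron (1990) for early work, and Collier (2012) and Collier and Dalalyan (2015) for tests in periodic Gaussian models].

For convex curves and dependent, non-stationary errors, Dette, Dhar and Wu (2019), henceforth DDW, proposed to compare the functions $f_s=((m_s')^{-1})'$, which agree on their common domain under (1.2). They estimate $m_s'$ with a bandwidth $b$. Following Dette, Neumeyer and Pilz (2006), they then estimate $f_s$ by smoothing the estimated slopes with a second bandwidth $h$. They state a central limit theorem for the squared $L^2$ distance between the two estimates, under local alternatives of order $(nb^{9/2})^{-1/2}$. Their conditions keep this order above $n^{-1/8}$. For applications they recommend a multiplier bootstrap, with $h=n^{-1/3}$ and $b$ chosen by generalized cross-validation (GCV). They do not prove that the bootstrap is valid. All references to DDW concern the arXiv version of August 2019, which we have not compared with the later journal version.

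In this article we derive the behaviour of this bootstrap test for $b\asymp n^{-\beta}$ and $h\asymp n^{-\gamma}$, where $\beta<\gamma<1/2$. With a smooth kernel and a Gaussian approximation of the errors, the results are as follows.

| Bandwidth exponent | Limiting level | Order of detectable alternatives |
|---|---|---|
| $0<\beta<2/11$ | $\alpha$ | $n^{-1/2+9\beta/4}$ |
| $\beta=2/11$, $nb^{11/2}$ convergent | in $(0,\alpha)$ | $n^{-1/11}$ |
| $2/11<\beta<1/5$ | $0$ | $n^{-1+5\beta}$ |
| $1/5\le\beta<1/3$ | $0$ | fixed alternatives are not detected |

The first three rows concern strongly convex $\mathcal C^{2,1}$ curves and local alternatives with a fixed direction. They require a common deterministic bandwidth, a convergent integration window and long-run variance estimates with error $O_P(n^{-1/10})$. The last row allows data-driven bandwidths, provided the window and the variance estimates do not degenerate. It holds for all strongly convex $\mathcal C^{2,1}$ curves and for all curves in the simulation study of DDW.

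If $h=o(b)$, the conditions of DDW imply $1/6<\beta<2/11$. Our first contribution is thus that the restriction $\beta>1/6$ can be dropped, whereas $2/11$ is sharp, both for their limit theorem and for their bootstrap. The second contribution concerns the recommended tuning. If GCV returns bandwidths of its usual order $n^{-1/5}$, the bootstrap $p$-value tends to one whether or not (1.2) holds.

The closest later work is Dhar and Wu (2023), who develop the method for monotone quantile curves under sufficient bandwidth conditions. Limit theory for rearranged estimates can be found in Chernozhukov et al. (2010), where the special role of critical values already appears, in Anevski and Fougères (2019), and in Dette, Kroll and Volgushev (2026), who treat flat curves. In our setting the true curve may be perfectly regular, and the critical points are created by the noise.

Two of our ideas have known precedents. Smoothing biases cancel when curves are compared with a common bandwidth [see Young and Bowman (1995)]. Resampling methods can also overcount the nonlinear part of a statistic [see Efron and Stein (1981) and Cattaneo et al. (2014)].

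Section 2 recalls the procedure and gives the expansion on which the analysis rests. Section 3 treats the graphical device of DDW and, for $\beta<1/5$, the test. Section 4 treats the recommended implementation. Apart from that of Lemma 2.1, the proofs are collected in Section 5.

## 2 Methodology

### 2.1 The graphical device and the test

Let $K$ and $K_d$ be kernels, and put
$$K_h(z)=\frac1hK_d\Big(\frac zh\Big),\qquad K^\circ(z)=\frac{zK(z)}{\int v^2K(v)\,dv}.$$
Let $\hat m_s'$ be the local linear estimate of $m_s'$ with kernel $K$ and bandwidth $b_s$. It is computed on $[b_s,1-b_s]$ and extended to $[0,1]$ by its values at the endpoints. Define
$$\hat f_s(t)=\frac1N\sum_{i=1}^NK_h\big(\hat m_s'(i/N)-t\big),\qquad T=\int_{\hat J}(\hat f_1-\hat f_2)^2,\tag{2.1}$$
where $\hat J$ is a data-dependent interval. The graphical device is a plot of $\hat f_1-\hat f_2$. DDW use the window $\hat J=[\hat m_1'(0)+\eta,\ \hat m_1'(1-\hat c)-\eta]$, with a fixed $\eta>0$ and an estimate $\hat c$ of the shift. Its particular form will not matter.

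Let $\hat\sigma_s^2$ estimate the long-run variance of sample $s$. Let $Z^*_{j,s}$ be independent standard normal multipliers, independent of everything else. The bootstrap statistic in Algorithm 4.1 of DDW is
$$W=\int_{\hat J}(U_1-U_2)^2,\qquad U_s(t)=\frac1N\sum_{i=1}^NK_h'\big(\hat m_s'(i/N)-t\big)\,\hat\xi_s^*(i/N),\tag{2.2}$$
where
$$\hat\xi^*_s(x)=\frac1{nb_s^2}\sum_{j=1}^nK^\circ\Big(\frac{j/n-x}{b_s}\Big)\hat\sigma_s(j/n)Z^*_{j,s}.$$
DDW write the unknown population window in (2.2), and we use its estimate, as in (2.1).

Probability and expectation given the data are denoted by $P^*$ and $E^*$. For fixed $\alpha\in(0,1)$, the test rejects if $T>\hat q$, where $\hat q$ is the $(1-\alpha)$-quantile of $W$ under $P^*$.

### 2.2 Expanding the density of the slopes

Apart from smoothing and discretization, $\hat f_s$ is the density of the image of Lebesgue measure under $\hat m_s'$. We analyse it by the following form of Lagrange's classical inversion series.

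**Lemma 2.1.** *Let $b>0$ and $0<\delta\le1/2$. Let $\zeta,\phi$ be smooth functions on an interval $I$ with $|\zeta^{(j)}|\le\delta b^{1-j}$ and $|\phi^{(j)}|\le b^{-j}$ for $0\le j\le6$. Denote by $\mathcal P_\zeta\phi$ the density of the image of $\phi(y)dy$ under $y\mapsto y+\zeta(y)$. Then for $M\le3$, at points whose distance from the complement of $I$ exceeds $b$,*
$$\mathcal P_\zeta\phi=\sum_{k=0}^M\frac{(-1)^k}{k!}(\phi\zeta^k)^{(k)}+R_M,\qquad |R_M|+b|R_M'|\le C\delta^{M+1},$$
*where $C$ is an absolute constant.*

*Proof.* By rescaling we may take $b=1$. For $\theta\in[0,1]$ and a smooth test function $\chi$ supported on the indicated set,
$$\frac{d^k}{d\theta^k}\int\chi\,\mathcal P_{\theta\zeta}\phi=\int\chi^{(k)}(y+\theta\zeta(y))\,\zeta^k(y)\phi(y)\,dy=(-1)^k\int\chi\,\big(\mathcal P_{\theta\zeta}(\zeta^k\phi)\big)^{(k)}.$$
Hence $\partial_\theta^k\mathcal P_{\theta\zeta}\phi=(-1)^k(\mathcal P_{\theta\zeta}(\zeta^k\phi))^{(k)}$. Moreover,
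$$\mathcal P_{\theta\zeta}(\zeta^k\phi)=\frac{\zeta^k\phi}{1+\theta\zeta'}\circ(\mathrm{id}+\theta\zeta)^{-1}.$$
For $k\le4$, this function and its first five derivatives are bounded by $C\delta^k$. Taylor's formula in $\theta$, with integral remainder, gives the assertion. $\square$

**Remark 2.1.** The following observation motivates the results but is not used in the proofs. The process $U_s$ is essentially the derivative of $\hat f_s$ with respect to the errors, taken in the direction of the multipliers. For Gaussian errors the bootstrap therefore replaces a variance by an expected squared gradient. The latter counts the Hermite component of order $k$ exactly $k$ times, which is the reason for the Gaussian Poincaré inequality [see Chernoff (1981)]. At $\beta=2/11$ the surplus from $k=2$ becomes as large as the standard deviation of $T$. At $\beta=1/5$ the estimate $\hat m_s'$ acquires critical points, and the surplus diverges.

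## 3 Asymptotic properties

### 3.1 Basic assumptions

**Assumption 3.1.** There are positive continuous functions $\sigma_1,\sigma_2$ on $[0,1]$ and, on a suitable probability space, independent standard normal variables $Z_{i,s}$ such that
$$\max_{s=1,2}\ \max_{k\le n}\Big|\sum_{i\le k}\big(e_{i,s}-\sigma_s(i/n)Z_{i,s}\big)\Big|=O_P(n^{1/4}\log^2n).$$

This is the approximation that DDW use for locally stationary errors [see their Proposition 5.1 and Wu and Zhou (2011)]. It holds trivially for independent standard normal errors, so the negative results below apply already in that case.

**Assumption 3.2.** $K$ and $K_d$ are even densities vanishing outside $[-1,1]$. The kernel $K$ is infinitely differentiable on $\mathbb R$. The kernel $K_d$ is Lipschitz on $\mathbb R$, and $K_d'$ has bounded variation.

**Assumption 3.3.** $N\ge n$, $b_s\asymp n^{-\beta}$ and $h\asymp n^{-\gamma}$, where $0<\beta<1/3$ and $\beta<\gamma<1/2$.

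We write $\mathcal C^{2,1}$ for the functions on $[0,1]$ with a Lipschitz second derivative.

**Assumption 3.4.** The functions $m_1,m_2$ may depend on $n$. They are bounded in $\mathcal C^{2,1}$ and satisfy $m_s''\ge c_0$ for a constant $c_0>0$. The ranges of $m_1'$ and $m_2'$ contain a fixed open interval $J'$, which contains a fixed compact interval $J$ of positive length.

Throughout Section 3 the bandwidth $b=b_1=b_2$ is deterministic. We put
$$F_s=(m_s')^{-1},\qquad f_s=F_s',\qquad \varepsilon=(nb^5)^{-1/2}.$$

### 3.2 Asymptotic properties of the graphical device

The justification of the graphical device in DDW rests on the uniform convergence of $\hat f_1-\hat f_2$. This convergence breaks down at $\beta=1/5$.

**Theorem 3.1.** *Let Assumptions 3.1–3.4 hold with fixed $m_1,m_2$.*

*(a) If $\beta<1/5$, then $\sup_J|\hat f_s-f_s|\to0$ in probability for $s=1,2$.*

*(b) If $\beta=1/5$, then $\sup_J|\hat f_1-\hat f_2|\to\infty$ in probability, even under $H_0$.*

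### 3.3 Weak convergence of the test statistic

**Assumption 3.5.** The function $m_2$ is fixed. Uniformly on $J'$,
$$F_1\to F_2-c,\qquad f_1-f_2=\rho_ng+o(\rho_n),$$
where $c$ is a constant, $g$ is continuous and $0\le\rho_n\to0$. The endpoints of $\hat J$ converge in probability to those of $J$.

The null hypothesis corresponds to $\rho_n=0$. Define
$$f=f_2,\qquad\tau_1=\sigma_1\circ(F_2-c),\qquad\tau_2=\sigma_2\circ F_2,\qquad\|g\|^2=\int_Jg^2.$$
With $\kappa_j=\int((K^\circ)^{(j)})^2$ and $\Psi=(K^\circ)'*(K^\circ)'$, let
$$V=2\int\Psi^2\int_J(\tau_1^2+\tau_2^2)^2f^7,\qquad S=\int_J(\tau_1^4+\tau_2^4)f^6,\qquad\Lambda=(3\kappa_1^2+\kappa_0\kappa_2)S.\tag{3.1}$$
All three constants are positive.

**Theorem 3.2.** *Let Assumptions 3.1–3.5 hold with $\beta<1/5$ and a fixed pair satisfying $H_0$. Suppose that $\sigma_1,\sigma_2$ are Lipschitz and $h=o(b^{3/2})$. Then there are random variables $M_n\Rightarrow\mathcal N(0,1)$ such that*
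$$nb^{9/2}T-\frac{\kappa_1}{\sqrt b}\int_{\hat J}(\tau_1^2+\tau_2^2)f^4=\sqrt V\,M_n+\frac{3\kappa_1^2S+o_P(1)}{nb^{11/2}}+o_P(1).$$
*In particular, the left side has a centred normal limit if and only if $\beta<2/11$.*

**Remark 3.1.** If the endpoints of $\hat J$ have error $o_P(\sqrt b)$, then $\hat J$ may be replaced by $J$ in the centring. This gives the term $B_n(0)$ in Theorem 3.2 of DDW.

The variance stated there has $\tau_1^4+\tau_2^4$ in place of $(\tau_1^2+\tau_2^2)^2$. Their proof retains products of Gaussian variables from different samples only for equal indices, and the remaining products supply the missing term. The analogous cross term is present in Dhar and Wu (2023).

### 3.4 Level and power of the bootstrap test

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 3.3.** *Let Assumptions 3.1–3.5 hold with $\beta<1/5$, and suppose that $\sup|\hat\sigma_s-\sigma_s|=O_P(n^{-1/10})$ for $s=1,2$. Then there are random variables $M_n\Rightarrow\mathcal N(0,1)$ such that*
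$$T-\hat q=\rho_n^2\|g\|^2-\Lambda\varepsilon^4+\varepsilon^2\sqrt{bV}\,(M_n-z_{1-\alpha})+o_P\big(\rho_n^2+\varepsilon^4+\varepsilon^2\sqrt b\big).$$

Dividing by $\varepsilon^2\sqrt b=(nb^{9/2})^{-1}$, or by $\varepsilon^4$, gives the limiting power.

**Corollary 3.1.** *Let the assumptions of Theorem 3.3 hold.*

*(a) If $\rho_n=(nb^{9/2})^{-1/2}$ and $nb^{11/2}\to\lambda\in[0,\infty]$, then*
$$P(T>\hat q)\to\Phi\Big(\frac{\|g\|^2-\Lambda/\lambda}{\sqrt V}-z_{1-\alpha}\Big),$$
*where the limit is read as $0$ for $\lambda=0$.*

*(b) If $2/11<\beta<1/5$ and $\rho_n=(nb^5)^{-1}$, then $P(T>\hat q)$ tends to $0$ when $\|g\|^2<\Lambda$ and to $1$ when $\|g\|^2>\Lambda$.*

**Remark 3.2.** Assumption 3.4 of DDW implies $nb^6\to0$ and $n^2b^5h^6\to\infty$. Their proof also neglects a relative error $h^2/b^2$, so it uses $h=o(b)$. Together these conditions give $1/6<\beta<2/11$.

Corollary 3.1 shows that the test has asymptotic level $\alpha$ for every $0<\beta<2/11$, including with the choice $h=n^{-1/3}$, which their assumption excludes. For any $\delta>0$, a small enough $\beta$ gives power tending to one against local alternatives of order $n^{-1/2+\delta}$ with $\|g\|>0$. As in DDW, this rate refers to a fixed direction $g$ and is not uniform over a smoothness class.

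## 4 Implementation with cross-validated bandwidths

GCV aims at the optimal bandwidth for estimating $m_s$ itself, which has order $n^{-1/5}$ [see Härdle, Hall and Marron (1988) for independent errors]. We do not analyse GCV under dependence. Instead, the next result covers every selection rule of a given order.

Convexity is not needed here. We require only that, for $s=1,2$,
$$\mathrm{Leb}\big\{(x,y)\in[0,1]^2:\ |m_s'(x)-m_s'(y)|\le z\big\}\le Cz\log(1/z),\qquad0<z<1/2.\tag{4.1}$$
This holds if $m_s''$ is continuous and has no zero. It also holds if $m_s\in\mathcal C^3$ and all zeros of $m_s''$ are simple. In that case the slopes have a compactly supported density bounded by a finite sum of terms $C|t-t_i|^{-1/2}$, and (4.1) follows by integration.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold with $1/5\le\beta<1/3$. The bandwidths $b_1,b_2$ may depend on the data, with $n^\beta b_s$ and its reciprocal bounded in probability. Let $m_1,m_2\in\mathcal C^{2,1}$ be fixed and satisfy (4.1). Suppose that*
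$$1/\inf\hat\sigma_1=O_P(1),\qquad 1/\mathrm{Leb}\big(\hat J\cap m_1'([0,1])\big)=O_P(1).$$
*Then, whether or not $H_0$ holds,*
$$P^*(W>T)\to1\ \text{ in probability},\qquad P(T>\hat q)\to0.$$
*If $\beta=1/5$ and $\gamma=1/3$, the same conclusion holds when $K$ is the Epanechnikov kernel.*

The rejection probability also tends to zero with any number $B$ of bootstrap replications such that $B(1-\alpha)\ge1$. Rejection then requires $\lfloor B(1-\alpha)\rfloor$ replicates below $T$. By Markov's inequality this has conditional probability at most $2P^*(W\le T)/(1-\alpha)$.

**Example 4.1.** The simulations of DDW use Epanechnikov kernels, $N=n$, $h=n^{-1/3}$ and the alternatives
$$(m_1,m_2)=\big((x-0.4)^2,\ x^3\big),\qquad(m_1,m_2)=\big(\sin(-\pi x),\ -\cos(\pi x)\big).$$
All four functions satisfy (4.1). With bandwidths of order $n^{-1/5}$, and errors, window and variance estimates as in Theorem 4.1, the power against both alternatives tends to zero.

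This is an asymptotic statement. It is driven by the ratio $b_s/h\asymp n^{2/15}$, which grows slowly, and it says nothing about the sample sizes $n\le500$ in their tables. For strongly convex curves, Corollary 3.1 gives a simple remedy: use a common bandwidth of larger order, for example $n^{-1/7}$.

## 5 Appendix: Proofs

### 5.1 Preliminaries

The letter $C$ denotes constants which may change from line to line. We write $\tilde O(x_n)$ for $O_P(x_n\log^Cn)$ with some $C$. The function $L(z)=\int_z^1K^\circ$ is an even density on $[-1,1]$. For $x\in[b,1-b]$ define
$$\mu_s(x)=\int L(z)m_s'(x+bz)\,dz,\qquad\xi_s(x)=\frac1{nb^2}\sum_jK^\circ\Big(\frac{j/n-x}b\Big)\sigma_s(j/n)Z_{j,s}.$$
Let $\xi_s^*$ be the independent copy of $\xi_s$ obtained by replacing $Z$ with $Z^*$. For fixed $C_0>1$ put $\mathcal B=[C_0^{-1}n^{-\beta},C_0n^{-\beta}]$. We drop the index $s$ when only one sample is involved.

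**Proposition 5.1.** *Let Assumptions 3.1 and 3.2 hold, let $0<\beta<1/3$, and let $m$ be bounded in $\mathcal C^{2,1}$. For each $j\ge0$, uniformly in $b\in\mathcal B$ and $x\in[b,1-b]$,*
$$\xi^{(j)}=\tilde O(n^{-1/2}b^{-3/2-j}),\qquad(\hat m'-\mu-\xi)^{(j)}=\tilde O(n^{-3/4}b^{-2-j}).$$
*For $j=0$ this also holds for the Epanechnikov kernel.*

*Proof.* By the Gaussian tail bound, the sums of $\sigma(i/n)Z_i$ over at most $2C_0n^{1-\beta}+1$ consecutive indices are uniformly $\tilde O(\sqrt{nb})$. Summation by parts gives the first assertion.

For the second, put $K_l(z)=z^lK(z)$ and
$$S_l=\frac1{nb}\sum_iK_l\Big(\frac{i/n-x}b\Big),\qquad Q_l=\frac1{nb}\sum_iK_l\Big(\frac{i/n-x}b\Big)Y_i.$$
Then $b\hat m'=(S_0Q_1-S_1Q_0)/(S_0S_2-S_1^2)$. Riemann approximation, summation by parts and Assumption 3.1 give $S_l=\int K_l+O(1/(nb))$ and
$$Q_l=\frac1b\int K_l\Big(\frac{y-x}b\Big)m(y)\,dy+\frac1{nb}\sum_iK_l\Big(\frac{i/n-x}b\Big)\sigma(i/n)Z_i+\tilde O\Big(\frac{n^{1/4}}{nb}\Big).$$
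In particular $Q_l=O_P(1)$. These estimates use only the bounded variation and support of $K_l$. They therefore persist after applying $(b\,d/dx)^j$, which acts on the kernel alone.

Since $\int K_1=0$, we obtain $b\hat m'=Q_1/\int K_2+O_P(1/(nb))$, together with the same relation for the scaled derivatives. Integration by parts gives $\int K^\circ(z)m(x+bz)dz=b\mu(x)$, which completes the proof. $\square$

Under Assumption 3.4, fix a compact interval $J_0\subset J'$ containing $J$ in its interior. The preimages $F_s(J_0)$ stay away from $0$ and $1$. On a neighbourhood of $J_0$ define
$$p_s=(\mu_s^{-1})',\qquad\zeta_s=\xi_s\circ\mu_s^{-1},\qquad\zeta_s^*=\xi_s^*\circ\mu_s^{-1}.$$
We have $c_0\le\mu_s'\le C$ and $|\mu_s^{(j)}|\le Cb^{2-j}$ for $j\ge2$. Consequently
$$p_s=f_s+O(b),\qquad|p_s^{(j)}|\le Cb^{1-j}\quad(j\ge1).\tag{5.1}$$

The next result shows that the two smoothing biases cancel, however small $\rho_n$ is. This is what removes the condition $nb^6\to0$.

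**Proposition 5.2.** *Under Assumptions 3.2–3.5, $p_1-p_2=\rho_ng+o(\rho_n)$ uniformly on compact subsets of $J'$.*

*Proof.* Fix $t$ and put $\varphi_s(v)=m_s'(F_s(t)+v)$ for $|v|\le2b$. All estimates below are uniform in $t$ and $v$. The identities $\int_t^{\varphi_s(v)}f_s=v$ give
$$\Big|\int_{\varphi_1(v)}^{\varphi_2(v)}f_2\Big|=\Big|\int_t^{\varphi_1(v)}(f_1-f_2)\Big|\le C\rho_nb.$$
Moreover, $\varphi_s'=1/f_s(\varphi_s)$, and $f_2$ is Lipschitz and bounded away from zero. Hence
$$\varphi_1-\varphi_2=O(\rho_nb),\qquad\varphi_1'-\varphi_2'=-\rho_ng(t)/f(t)^2+o(\rho_n).$$
Averaging with $L$ gives the same two estimates for $\bar\varphi_s(v)=\mu_s(F_s(t)+v)$, $|v|\le b$.

By monotonicity there are $v_s\in[-b,b]$ with $\bar\varphi_s(v_s)=t$. As $\bar\varphi_s'\ge c_0$, we have $v_1-v_2=O(\rho_nb)$. Since $\bar\varphi_s'$ is Lipschitz,
$$\frac1{p_1(t)}-\frac1{p_2(t)}=\bar\varphi_1'(v_1)-\bar\varphi_2'(v_2)=-\rho_n\frac{g(t)}{f(t)^2}+o(\rho_n).$$
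The assertion follows because $p_s\to f$. $\square$

For $k=1,2,3$ define
$$A_{k,s}=\frac{(-1)^k}{k!}K_h*(p_s\zeta_s^k)^{(k)},\qquad A^*_{k,s}=\frac{(-1)^k}{(k-1)!}K_h*(p_s\zeta_s^{k-1}\zeta_s^*)^{(k)}.$$

**Proposition 5.3.** *Let Assumptions 3.1–3.4 hold with a deterministic common bandwidth and $\beta<1/5$. Uniformly on $J_0$,*
$$\hat f_s=K_h*p_s+A_{1,s}+A_{2,s}+A_{3,s}+\tilde O(\varepsilon^4)+o_P(\varepsilon\sqrt b).\tag{5.2}$$
*If $\sup|\hat\sigma_s-\sigma_s|=O_P(n^{-1/10})$, then also*
$$U_s=A^*_{1,s}+A^*_{2,s}+A^*_{3,s}+\tilde O(\varepsilon^4)+o_P(\varepsilon\sqrt b).\tag{5.3}$$

*Proof.* Put $\hat\zeta=(\hat m'-\mu)\circ\mu^{-1}$ and $\hat\zeta^*=\hat\xi^*\circ\mu^{-1}$. By Proposition 5.1 and (5.1), the $j$th derivatives of $\zeta$ and $\zeta^*$ are $\tilde O(\varepsilon b^{1-j})$. Furthermore,
$$(\hat\zeta-\zeta)^{(j)},\ (\hat\zeta^*-\zeta^*)^{(j)}=\tilde O(n^{-1/10}\varepsilon b^{1-j}).\tag{5.4}$$
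For the first difference this follows from Proposition 5.1 and $n^{-1/4}b^{-1/2}=O(n^{-1/10})$. For the second, apply the Gaussian bound in the proof of that proposition conditionally on the data, with $\hat\sigma-\sigma$ in place of $\sigma$.

Since $\varepsilon$ decays polynomially, with probability tending to one $\hat m'$ is nondecreasing on $[0,1]$ and has derivative at least $c_0/2$ on $[b,1-b]$. The function $x\mapsto K_h(\hat m'(x)-t)$ then has total variation $O(1/h)$. The function $x\mapsto K_h'(\hat m'(x)-t)\hat\xi^*(x)$ is supported on an interval of length $O(h)$ and has total variation $\tilde O(\varepsilon b/h^2)$.

Replacing the sums in (2.1) and (2.2) by integrals therefore costs $O(1/(Nh))$ and $\tilde O(\varepsilon b/(Nh^2))$, respectively. Both errors are $\tilde O(\varepsilon b)$, because $N\ge n$ and $\gamma<1/2$. The substitution $y=\mu(x)$ now gives
$$\hat f=K_h*\mathcal P_{\hat\zeta}\,p+\tilde O(\varepsilon b),\qquad U=-K_h*\big(\mathcal P_{\hat\zeta}(p\hat\zeta^*)\big)'+\tilde O(\varepsilon b).$$

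Apply Lemma 2.1 with $\delta=\varepsilon\log^Cn$. For $\hat f$ take $M=3$ and $\phi$ a constant multiple of $p$. For $U$ take $M=2$ and $\phi=p\hat\zeta^*/(\delta b)$. In both cases the remainder is $\tilde O(\varepsilon^4)$. By (5.4), replacing $\hat\zeta,\hat\zeta^*$ with $\zeta,\zeta^*$ in the resulting polynomials costs $\tilde O(\varepsilon n^{-1/10})$. Finally, $b$ and $n^{-1/10}$ are polynomially smaller than $\sqrt b$. $\square$

**Proposition 5.4.** *Let $Q$ be a centred continuous process on $J_0$ with $EQ(t)^2\le q^2$. Suppose that its restrictions to intervals at mutual distances of at least $C_1b$ are independent. For every interval $I\subset J_0$,*
$$E\sup_{I'\subset I}\Big|\int_{I'}Q\Big|^2\le Cq^2b\,(|I|+b),$$
*where the supremum is over subintervals.*

*Proof.* Cut $I$ into $O(1+|I|/b)$ pieces of length $C_1b$, the last possibly shorter. The integral of $|Q|$ over each piece has second moment at most $Cq^2b^2$. Apply Doob's inequality separately to the integrals of $Q$ over the odd and the even pieces. The two incomplete pieces of $I'$ are each bounded by the largest integral of $|Q|$ over a piece, whose square is at most the sum of the squares. $\square$

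The last preliminary result concerns $1/5\le\beta<1/3$ and the first sample. Fix a smooth function $u$ supported in $[-1,1]$ with $\max u'=1$. For a constant $D\ge C_0$ put
$$a=Dn^{-\beta},\qquad\nu=(na^3)^{-1/2},\qquad x_k=6ka,\qquad I_k=[x_k-2a,\ x_k+2a].$$
Here $k$ runs over the integers with $[x_k-3a,x_k+3a]\subset[0,1]$. Note that $a=O(\nu)$ and that $\nu\to0$ polynomially. Define
$$u_{jk}=u\Big(\frac{j/n-x_k}a\Big),\qquad\psi_k(x)=\frac a{nb^2}\sum_jK^\circ\Big(\frac{j/n-x}b\Big)u_{jk}.$$
The function $\psi_k$ vanishes outside $I_k$. Riemann approximation and integration by parts show that $\psi_k(x)=\int L(z)u'((x+bz-x_k)/a)dz+o(1)$ uniformly. We fix $D$ so large that, for large $n$ and all $b\in\mathcal B$,
$$\sup_x\big|\psi_k(x)-u'((x-x_k)/a)\big|\le1/10.\tag{5.5}$$

**Proposition 5.5.** *Let Assumptions 3.1 and 3.2 hold, let $m_1\in\mathcal C^{2,1}$ be fixed, and let $\omega\asymp n^{-\gamma'}$ with $\beta<\gamma'<1/2$. There are independent events $E_k$, determined by $(Z_{j,1})_j$, whose probabilities are bounded away from zero and which have the following property.*

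*With probability tending to one, statements (i)–(iii) hold for all $b\in\mathcal B$, all $k$ for which $E_k$ occurs, and both $X=\hat m_1'$ and $X=\mu_1+\xi_1$. Here $t_k=\max_{I_k}X$.*

*(i) $|t_k-m_1'(x_k)|\le C\nu$.*

*(ii) If $x\in I_k$ and $X(x)\ge t_k-3\omega$, then $\psi_k(x)\ge2/5$.*

*(iii) $X\ge t_k-\omega$ on a subinterval of $I_k$ of length $\ell=a(\omega/\nu)^{1/2}(\log n)^{-C}$. Moreover, $n\ell\to\infty$.*

*Proof.* Let $R$ be a constant to be chosen. Let $E_k$ be the event that all partial sums of
$$\sigma(j/n)Z_j-R(na)^{-1/2}u_{jk},\qquad x_k-3a<j/n\le x_k+3a,$$
are at most $4\sqrt{na}\,\max\sigma$ in absolute value. The index sets are disjoint, so these events are independent.

Let $P_k$ be the law under which each $Z_j$ is shifted by $R(na)^{-1/2}u_{jk}/\sigma(j/n)$. Kolmogorov's inequality gives $P_k(E_k)\ge1/2$, and $E(dP_k/dP)^2\le e^{CR^2}$. By the Cauchy–Schwarz inequality, $P(E_k)\ge e^{-CR^2}/4$.

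On $E_k$, summation by parts gives $|\xi-R\nu\psi_k|\le C\nu$ on $I_k$, with $C$ independent of $R$ and of $b\in\mathcal B$. Also $|\mu-m'(x_k)|\le Ca\le C\nu$ on $I_k$, and $\hat m'-\mu-\xi=o_P(\nu)$ uniformly by Proposition 5.1. For $R$ large enough, (5.5) therefore yields
$$\Big|\frac{X(x)-m'(x_k)}{R\nu}-u'\Big(\frac{x-x_k}a\Big)\Big|\le\frac15,\qquad x\in I_k.$$
This proves (i) and shows that $t_k\ge m'(x_k)+4R\nu/5$.

Since $\omega=o(\nu)$, any $x$ as in (ii) satisfies $X(x)\ge m'(x_k)+7R\nu/10$. Hence $u'((x-x_k)/a)\ge1/2$, and (ii) follows from (5.5).

In particular, a maximizer $x^*$ of $X$ on $I_k$ satisfies $|x^*-x_k|\le a$, so that $X'(x^*)=0$. Proposition 5.1 gives $X''=\tilde O(\nu/a^2)$, and Taylor's formula at $x^*$ gives the interval in (iii). Finally, $\ell\ge a\sqrt\omega\ge n^{-5/6}$ for large $n$. $\square$

### 5.2 Proof of Theorem 3.1

Part (a) follows from (5.1) and (5.2), since $A_{k,s}=\tilde O(\varepsilon^k)$ uniformly.

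For part (b), apply Proposition 5.5 with $1/5<\gamma'<\min(\gamma,7/20)$, and write $X_s=\mu_s+\xi_s$. Then $h=o(\omega)$, and $\hat m_s'-X_s=o_P(\omega)$ uniformly on $[b,1-b]$.

With probability tending to one, $E_k$ occurs for some $k$ with $m_1'(x_k)$ in the middle third of $J$. Take the first such $k$, and put
$$t^*=\max_{I_k}X_1,\qquad I^*=[t^*-2\omega,\ t^*+2\omega].$$
The variable $t^*$ is independent of $X_2$. By (i) and (iii), with probability tending to one we have $I^*\subset J$ and
$$\int_{I^*}\hat f_1\ge\frac\ell2,\qquad\int_{I^*}\hat f_2\le\frac1N\#\big\{i:\ i/N\in[b,1-b],\ |X_2(i/N)-t^*|\le3\omega\big\}.$$

The variance of $\xi_2(x)$ is of exact order $b^2$, and $\mu_2'\ge c_0$. Given $t^*$, the last expression therefore has expectation at most
$$\frac{C\omega}{Nb}\sum_i\exp\Big(-\frac{(\mu_2(i/N)-t^*)^2}{Cb^2}\Big)\le C\omega.$$
Consequently $\sup_J(\hat f_1-\hat f_2)\ge\ell/(8\omega)-O_P(1)$. Since $\nu\asymp a$, the ratio $\ell/\omega$ tends to infinity. $\square$

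### 5.3 Proofs of Theorems 3.2 and 3.3

Put
$$A_k=A_{k,1}-A_{k,2},\qquad A_k^*=A^*_{k,1}-A^*_{k,2},\qquad\Delta=K_h*(p_1-p_2),$$
and
$$r_n=\rho_n^2+\varepsilon^4+\varepsilon^2\sqrt b,\qquad\Gamma=\int_{\hat J}\big(EA_1^2+2EA_1A_3\big).$$
The variable $\Gamma$ is random only through $\hat J$. We may assume $\hat J\subset J_0$. We shall prove
$$T=\rho_n^2\|g\|^2+\Gamma+\Lambda\varepsilon^4+\varepsilon^2\sqrt{bV}\,M_n+o_P(r_n),\tag{5.6}$$
and, under the condition on $\hat\sigma_s$ in Theorem 3.3,
$$W=\Gamma+2\Lambda\varepsilon^4+\varepsilon^2\sqrt{bV}\,M_n^*+o_P(r_n).\tag{5.7}$$
Here $M_n\Rightarrow\mathcal N(0,1)$, and $M_n^*$ is a copy of $M_n$ depending only on the multipliers.

#### 5.3.1 Moments

In every $L^q(P)$, uniformly in $t$, the $j$th derivatives of $\zeta_s$ and $\zeta_s^*$ are $O(\varepsilon b^{1-j})$. Hence $A_{k,s}$ and $A^*_{k,s}$ are $O(\varepsilon^k)$ in these norms.

Omitting the convolution with $K_h$ changes $A_{k,s}$ by $O(\varepsilon^kh/b)$. By (5.1), the terms containing a derivative of $p_s$ are $O(\varepsilon^kb)$. Therefore, in every $L^q(P)$,
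$$A_{k,s}(t)=\frac{(-1)^k}{k!}\,p_s(t)^{k+1}\,(\xi_s^k)^{(k)}\big(\mu_s^{-1}(t)\big)+O\big(\varepsilon^k(b+h/b)\big).\tag{5.8}$$

By Riemann approximation, the covariance matrix of the Gaussian vector
$$\Big(\frac{b^{j-1}\,\xi_s^{(j)}(\mu_s^{-1}(t))}{\varepsilon\,\tau_s(t)}\Big)_{j=0}^3$$
converges, uniformly in $t$, to that of a centred Gaussian vector $(G_0,\dots,G_3)$ with
$$EG_j^2=\kappa_j,\qquad EG_0G_2=-\kappa_1,\qquad EG_1G_3=-\kappa_2.$$
The pairs $(G_0,G_2)$ and $(G_1,G_3)$ are independent. By (5.8), the joint moments of $A_{k,s}/(\varepsilon^k\tau_s^kf^{k+1})$, $k=1,2,3$, converge to those of
$$-G_1,\qquad G_1^2+G_0G_2,\qquad-\big(G_1^3+3G_0G_1G_2+\tfrac12G_0^2G_3\big).$$
The second variable has mean zero and variance $3\kappa_1^2+\kappa_0\kappa_2$. The product of the first and the third has mean $-\kappa_0\kappa_2/2$. Since $\xi_1$ and $\xi_2$ are independent, we obtain, uniformly on $J_0$,
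$$\begin{aligned}EA_2&=o(\varepsilon^2),\\ \operatorname{Var}A_2&=(3\kappa_1^2+\kappa_0\kappa_2)(\tau_1^4+\tau_2^4)f^6\varepsilon^4+o(\varepsilon^4),\\ 2EA_1A_3&=-\kappa_0\kappa_2(\tau_1^4+\tau_2^4)f^6\varepsilon^4+o(\varepsilon^4).\end{aligned}\tag{5.9}$$

For the bootstrap terms we need exact identities. Let $\Sigma(y,z)=E\zeta_s(y)\zeta_s(z)$. The Gaussian moment formula gives
$$\tfrac16E\,\zeta_s(y)\zeta_s^3(z)=\tfrac12\Sigma(y,z)\Sigma(z,z)=\tfrac12E\,\zeta_s^*(y)\zeta_s^2(z)\zeta_s^*(z),$$
$$E\,(\zeta_s\zeta_s^*)(y)\,(\zeta_s\zeta_s^*)(z)=\Sigma(y,z)^2=2\operatorname{Cov}\big(\tfrac12\zeta_s^2(y),\tfrac12\zeta_s^2(z)\big).$$
Multiplying by $p_s(y)p_s(z)$, differentiating and convolving with $K_h$ yields
$$E(A_1^*)^2=EA_1^2,\qquad EA_1^*A_3^*=EA_1A_3,\qquad E(A_2^*)^2=2\operatorname{Var}A_2.\tag{5.10}$$

#### 5.3.2 Proof of (5.6) and (5.7)

Proposition 5.2 gives $\Delta=\rho_ng+o(\rho_n)$. Hence the $L^2(J_0)$ norm of $\Delta+A_1+A_2+A_3$ is $O_P(\rho_n+\varepsilon)$. We have
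$$\rho_n\varepsilon^4\le\varepsilon^2r_n,\qquad\varepsilon^5\le\varepsilon r_n,\qquad\rho_n\varepsilon\sqrt b\le b^{1/4}r_n.$$
Since $\varepsilon$ decays polynomially, (5.2) and the Cauchy–Schwarz inequality give
$$T=\int_{\hat J}(\Delta+A_1+A_2+A_3)^2+o_P(r_n).$$

We split the integrand into its mean and its centred part. Odd Gaussian moments vanish, so the mean is
$$\Delta^2+2\Delta EA_2+EA_1^2+2EA_1A_3+\operatorname{Var}A_2+(EA_2)^2+EA_3^2.$$
By (5.9), its integral over $\hat J$ equals $\rho_n^2\|g\|^2+\Gamma+\Lambda\varepsilon^4+o_P(r_n)$.

The variable $A_k(t)$ depends only on those $Z_{j,s}$ with $|j/n-\mu_s^{-1}(t)|\le Cb$. Proposition 5.4 therefore applies to each centred product, with a common constant $C_1$. It has three consequences.

- The terms $\Delta A_k$ contribute $O_P(\rho_n\varepsilon\sqrt b)=o_P(r_n)$.
- The terms $A_kA_l$ with $k+l\ge3$ contribute $O_P(\varepsilon^3\sqrt b)=o_P(r_n)$.
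- In the integral of $A_1^2-EA_1^2$, replacing $\hat J$ by $J$ costs $o_P(\varepsilon^2\sqrt b)$. Here the proposition is applied to slowly shrinking neighbourhoods of the endpoints of $J$.

Thus (5.6) holds with
$$M_n=\frac1{\varepsilon^2\sqrt{bV}}\int_J(A_1^2-EA_1^2).$$

It remains to find the limit of $M_n$. By (5.8), uniformly for $t\in J$ and bounded $z$,
$$\varepsilon^{-2}\operatorname{Cov}\big(A_1(t),A_1(t+bz)\big)\to(\tau_1^2+\tau_2^2)(t)\,f(t)^4\,\Psi\big(zf(t)\big).$$
The covariance vanishes for $|z|\ge C_1$. As $A_1$ is Gaussian,
$$\operatorname{Var}\int_JA_1^2=2\iint_{J^2}\operatorname{Cov}\big(A_1(t),A_1(t')\big)^2\,dt\,dt'=\varepsilon^4b\,(V+o(1)).$$

Split $J$ into $k_n=\lfloor|J|/(C_1b)\rfloor$ equal pieces. The integrals of $(A_1^2-EA_1^2)/(\varepsilon^2b)$ over these pieces are centred and $1$-dependent, with uniformly bounded fourth moments. The variance of their sum, divided by $k_n$, has a positive limit. For a triangular array with these properties the standardized sum is asymptotically normal [see Berk (1973)]. Hence $M_n\Rightarrow\mathcal N(0,1)$.

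For $W$ we start from (5.3). The processes $A_k^*$ have the same moment bounds and dependence range as the $A_k$, and $A_1^*$ is a copy of $A_1$ built from the multipliers. The estimates of the remainder and of the centred terms therefore apply with $\Delta=0$. By (5.10),
$$E(A_1^*+A_2^*+A_3^*)^2=EA_1^2+2EA_1A_3+2\operatorname{Var}A_2+O(\varepsilon^6).$$
Together with (5.9), this proves (5.7).

#### 5.3.3 Completion of the proofs

By Markov's inequality, the remainder in (5.7) is also negligible conditionally on the data, in probability. Since $\Gamma$ is a function of the data and $M_n^*$ is independent of them,
$$\hat q=\Gamma+2\Lambda\varepsilon^4+\varepsilon^2\sqrt{bV}\,z_{1-\alpha}+o_P(r_n).$$
Subtracting this from (5.6) proves Theorem 3.3.

Under the assumptions of Theorem 3.2, (5.1), (5.8) and the Lipschitz continuity of $\sigma_s$ give
$$EA_1^2=\varepsilon^2\kappa_1(\tau_1^2+\tau_2^2)f^4+O\big(\varepsilon^2(b+h/b)\big),$$
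and the remainder is $o(\varepsilon^2\sqrt b)$. By (5.9),
$$\Gamma+\Lambda\varepsilon^4=\varepsilon^2\kappa_1\int_{\hat J}(\tau_1^2+\tau_2^2)f^4+3\kappa_1^2S\varepsilon^4+o_P(r_n).$$
Insert this in (5.6) with $\rho_n=0$ and divide by $\varepsilon^2\sqrt b$. This proves Theorem 3.2. $\square$

### 5.4 Proof of Theorem 4.1

It suffices to argue, for arbitrary fixed $C_0$ and $\delta>0$, on the event where
$$b_1,b_2\in\mathcal B,\qquad\inf\hat\sigma_1\ge\delta,\qquad\mathrm{Leb}\big(\hat J\cap m_1'([0,1])\big)\ge\delta.$$
We use the notation of Proposition 5.5 with $\omega=h$ and $b=b_1$. The aim is to show that $T/E^*W\to0$ in probability.

**Upper bound for $T$.** Proposition 5.1 and $b_s=O(\nu)$ give $\sup_{[0,1]}|\hat m_s'-m_s'|=\tilde O(\nu)$. Expanding the square yields
$$\int_{\mathbb R}\hat f_s^2\le\frac C{hN^2}\,\#\big\{(i,j):\ |\hat m_s'(i/N)-\hat m_s'(j/N)|\le2h\big\}.$$
On the grid square belonging to any such pair, $|m_s'(x)-m_s'(y)|=\tilde O(\nu)$. Hence (4.1) implies
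$$T=\tilde O(\nu/h).\tag{5.11}$$

**Lower bound for $E^*W$.** Write $U_1(t)=\sum_jw_j(t)\hat\sigma_1(j/n)Z^*_{j,1}$, and define the Lipschitz functions
$$H_k(t)=\frac1N\sum_{i=1}^N\psi_k(i/N)\,K_h\big(\hat m_1'(i/N)-t\big).$$
By (2.2) and the definition of $\psi_k$, we have $\sum_jw_j(t)u_{jk}=-H_k'(t)/a$ for almost every $t$. The vectors $(u_{jk})_j$ have disjoint supports and squared norms at most $Cna$. The processes $U_1$ and $U_2$ are conditionally independent and centred. Bessel's inequality therefore gives
$$E^*W\ge\delta^2\int_{\hat J}\sum_jw_j^2\ge\frac{\nu^2}C\sum_k\int_{\hat J}(H_k')^2.\tag{5.12}$$

Suppose that $E_k$ occurs, and let $t_k=\max_{I_k}\hat m_1'$ and $J_k=[t_k-2h,t_k+h]$. Since $\psi_k$ vanishes outside $I_k$, we have $H_k(t_k+h)=0$.

Only grid points with $\hat m_1'(i/N)\ge t_k-3h$ contribute to $H_k$ on $J_k$. By Proposition 5.5(ii), all of them have weight at least $2/5$. By (iii), at least $N\ell/2$ of them satisfy $\hat m_1'(i/N)\in[t_k-h,t_k]$, and for these the kernel has its entire mass in $J_k$. Thus $\int_{J_k}H_k\ge\ell/5$, and $\max_{J_k}H_k\ge\ell/(15h)$. The Cauchy–Schwarz inequality yields
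$$\int_{J_k}(H_k')^2\ge\frac{\ell^2}{675\,h^3}.\tag{5.13}$$

Next we count the indices with $J_k\subset\hat J$. Partition $[0,1]$ into finitely many fixed intervals on each of which $m_1'$ varies by at most $\delta/4$. By Chebyshev's inequality, with probability tending to one each of them contains at least $1/(Ca)$ points $x_k$ for which $E_k$ occurs. On one of these intervals, $m_1'$ stays within $\delta/4$ of the midpoint of $\hat J\cap m_1'([0,1])$. By Proposition 5.5(i), the corresponding sets $J_k$ lie in $\hat J$ for large $n$.

Combining (5.12) and (5.13), with probability tending to one,
$$E^*W\ge\frac{\nu^2\ell^2}{Cah^3}\ge\frac{\nu a}{h^2}(\log n)^{-C}.\tag{5.14}$$
With (5.11) this gives $T/E^*W=\tilde O(h/a)=o_P(1)$.

**From the mean to the quantile.** Given the data, $W$ is distributed as $\sum_j\lambda_j\chi_j^2$, with $\lambda_j\ge0$ and independent standard normal $\chi_j$. Hence, for $\theta>0$,
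$$E^*e^{-\theta W}=\prod_j(1+2\theta\lambda_j)^{-1/2}\le(1+2\theta E^*W)^{-1/2}.$$
Markov's inequality with $\theta=1/(2T)$, or with $\theta\to\infty$ if $T=0$, gives
$$P^*(W\le T)\le(e\,T/E^*W)^{1/2}=o_P(1).$$
Since $T>\hat q$ implies $P^*(W\le T)\ge1-\alpha$, both assertions follow for smooth $K$.

**The Epanechnikov kernel.** Let $\beta=1/5$ and $\gamma=1/3$. Smoothness of $K$ beyond Lipschitz continuity was used only in Proposition 5.5(iii). We show that (iii) now holds with
$$\ell=a(h/\nu)^{2/3}(\log n)^{-C},$$
which also satisfies $n\ell\to\infty$.

For $|y|\le\ell$, consider the second difference of $K^\circ((j/n-x)/b)$ in $x$ with step $y$. It is $O(\ell/a)$ for the $O(n\ell)$ indices near the ends of the support. It is $O(\ell^2/a^2)$ for the other $O(na)$ contributing indices. Hence
$$\operatorname{Var}\big(\xi(x+y)+\xi(x-y)-2\xi(x)\big)\le C\nu^2(\ell/a)^3.$$
A union bound over a grid of mesh $n^{-10}$ in $(x,y,b)$, together with Lipschitz continuity, shows that these second differences are uniformly $\tilde O(\nu(\ell/a)^{3/2})$. This is $o_P(h)$ if the exponent $C$ in $\ell$ is large enough.

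The second differences of $\mu$ are $O(\ell^2)=o(h)$, and $\hat m'-\mu-\xi=\tilde O(n^{-7/20})=o_P(h)$. At a maximizer $x^*$ of $X=\hat m_1'$ on $I_k$ we therefore have, with probability tending to one,
$$X(x^*)-X(x^*+y)\le2X(x^*)-X(x^*+y)-X(x^*-y)\le h,\qquad|y|\le\ell.$$
This proves (iii).

As $\nu\asymp a$, the first inequality in (5.14) now gives $E^*W\ge(a/h)^{5/3}(\log n)^{-C}$, while $T=\tilde O(a/h)$ by (5.11). Again $T/E^*W\to0$ in probability, which completes the proof. $\square$
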